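\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}

\title{Estimating Network Processes without the Network: Blind Identification of Multiple Graph Filters on an Unknown Undirected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $M$ graph filters of known order $L$, with $4\le M\le L$, driven by the same $T$ unknown deterministic inputs. We show that the filters can be identified from their outputs even when the graph is unknown, possibly dense, and itself impossible to recover. The results hold for every symmetric shift with at least $(2L-1)T$ distinct eigenvalues and for almost all filters and inputs. Identification is up to a M\"obius change of the frequency variable, which is unavoidable. If $M=L\ge17$, two inputs suffice however large the network is, whereas one input never suffices. In general, the threshold lies where $\binom{T+1}{2}[\binom{M+1}{2}-2L+1]$ reaches $ML$. This is sharp within a factor $1+\varepsilon$ once $M$ exceeds $2\sqrt L$ by a constant depending on $\varepsilon$, and identification fails for $M\le2\sqrt{L-1}$. We also prove a stability bound, and give a linear-algebraic algorithm for $M\ge\sqrt{8L}+2$ and $T\ge2\sqrt L$. Finally, a single process with $L\ge5$ nonzero coefficients and one generic input is determined, up to two scale factors, by fewer than $\sqrt{12L}$ suitably timed snapshots. The order $\sqrt L$ is optimal.
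\end{abstract}

\section{Introduction}

A linear diffusion over a network has three ingredients: the graph, the initial signal, and the rule by which the signal spreads. Graph signal processing describes them by a shift operator $S$, an input $x$, and a polynomial $p$, the observed signal being $p(S)x$ \cite{SM}. Often the rule is the object of interest. One may want to know how strongly opinions respond to second-hand information, say, with no access to either the social ties or the initial opinions.

Blind identification dispenses with the input. A single filter can be recovered when the input is sparse \cite{blind,YM}. Zhu, Iglesias, Marques and Segarra \cite{zhu} showed that no input model is needed when several filters share the input, extending the cross-relation method of \cite{xu} to graphs. These methods require the graph, since their equations are written in its Fourier basis. The case of an unknown graph is posed as an open direction in \cite{zhu}.

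Work on unknown graphs has mostly sought to recover the graph, and it pays for this with information about the inputs. They are assumed to be white \cite{templates,consensus}, to have known covariances \cite{nonstat,directed}, or to be observed \cite{natali}. Some network features can be estimated without finding the edges, such as block structure under random inputs \cite{sbm} and eigenvalues under known dynamics \cite{AK}. We know of no earlier result that identifies the filters when both the inputs and the symmetric shift are unknown and unstructured.

That problem may look hopeless. On $N$ nodes, a few experiments give $O(N)$ numbers, while the shift has about $N^2/2$ unknown entries. However, if the shift is symmetric, the inner products of the outputs depend on it only through a few spectral moments. Eliminating these moments leaves equations in the filters alone. This paper determines when those equations have an essentially unique solution.

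\emph{Contributions and paper organization:} Section~\ref{S:pre} states the problem, for filters of known order and a symmetric shift with enough distinct eigenvalues. Section~\ref{S:multi} contains the main result, an asymptotically sharp threshold on the numbers of filters and inputs for generic identifiability up to a M\"obius transformation. The threshold does not involve $N$. That section also gives an algorithm for part of the identifiable range and a bound on the effect of noise. Section~\ref{S:single} treats the single-process model of \cite{zhu}, where one input is enough if the first snapshots are consecutive. Section~\ref{S:concl} lists what remains open. The longer proofs are in the appendices.

Several tools are borrowed. The link between Krylov spaces and Hankel matrices is classical \cite{GM}. Specializing conditions on a normal bundle that point toward other points of a curve is in the spirit of \cite{ALY}. Proving generic uniqueness by comparing tangent spaces follows \cite{connelly,CO}. The algorithm uses simultaneous diagonalization \cite{harshman} and is related to the recovery of a Reed--Solomon code from products of words in a subcode \cite{wies}.

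\emph{Notation:} $\cP_l$ is the space of polynomials of degree less than $l$, and $p'$ is the derivative of $p$. Linear maps on polynomials act entrywise on arrays. Transposes and orthogonality involve no complex conjugation. A property is \emph{generic} if it holds outside a proper algebraic subset of the complex parameter space. It then holds for Lebesgue-almost all real parameters.

\section{Preliminaries and Problem Formulation}\label{S:pre}

\subsection{Graph Filters and M\"obius Transformations}

A shift of an undirected graph is a symmetric matrix $S\in\R^{N\times N}$, such as a weighted adjacency or Laplacian matrix. A bank of $M$ filters of order $L$ is a vector $p=(p_1,\dots,p_M)^\top\in\cP_L^M$. For $T$ inputs collected in $X\in\R^{N\times T}$, its outputs are
\begin{equation}\label{E:model}
Y_m=p_m(S)X,\qquad m=1,\dots,M.
\end{equation}
At most $L$ filters can be linearly independent, and we take $4\le M\le L$.

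A \emph{M\"obius transformation} of $\cP_L$ is a map
\[
(\gamma f)(z)=\alpha\,(b_1z+b_0)^{L-1}f(\phi(z)),\quad \phi(z)=\frac{a_1z+a_0}{b_1z+b_0},
\]
with $\alpha\ne0$ and $a_1b_0\neq a_0b_1$. These maps form a four-dimensional group $\cM$. Unless $\phi(\infty)$ is an eigenvalue of $S$, the bank $\gamma p$ produces the outputs \eqref{E:model} from the shift $\hat S=\phi^{-1}(S)$ and the inputs $\alpha^{-1}(b_1\hat S+b_0I)^{1-L}X$. This ambiguity is therefore unavoidable. The tangent space at $p$ to the orbit $\cM p$ is
\[
\cT_p=\mathrm{span}\{p,\ p',\ zp',\ z^2p'-(L-1)zp\}.
\]

\subsection{Classical Results on Rational Curves}

The frequency response $z\mapsto p(z)$ traces a rational curve in projective space. The quadrics containing it form the space
\[
\cQ_p=\{Q=Q^\top:\ p(z)^\top Q\,p(z)\equiv0\}.
\]
Define $c(m,l)=\binom{m+1}{2}-2l+1$. We use two known theorems.

\begin{fact}[Maximal rank \cite{BE,larson}]\label{F:rank}
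For $2\le m\le l$ and generic $p\in\cP_l^m$, the map $Q\mapsto p^\top Qp$ from symmetric matrices to $\cP_{2l-1}$ is injective or surjective. Thus $\dim\cQ_p=\max\{c(m,l),0\}$, and the map is onto if $c(m,l)\ge0$.
\end{fact}

The cases $m=2,3$ are elementary. See \cite[Rem.~1.3]{JP} for the history of the others.

\begin{fact}[{Sacchiero; see \cite[Thm.~2.7]{CR}}]\label{F:normal}
For $4\le m\le L$, a generic $p\in\cP_L^m$ embeds $\mathbb P^1$ in $\mathbb P^{m-1}$, and the normal bundle $\cN$ is a sum of line bundles whose degrees differ by at most one.
\end{fact}

The fiber of $\cN$ at $z\in\C$ is $\cN_z=\C^m/\mathrm{span}\{p(z),p'(z)\}$. Each $u\in\cP_L^m$ defines a section $\bar u$, whose value at $z$ is the class of $u(z)$. The exact sequence $0\to\mathcal O(1)^2\to\mathcal O(L-1)^m\to\cN\to0$ shows that $\bar u=0$ exactly when $u\in\cT_p$, and that $\cN$ has rank $m-2$ and degree $m(L-1)-2$. By Fact~\ref{F:normal}, each summand has degree at most $\lceil (mL-4)/(m-2)\rceil-1$. Hence, counting multiplicities,
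\begin{equation}\label{E:zeros}
\bar u\text{ has at least }\frac{mL-4}{m-2}\text{ zeros}\ \Longrightarrow\ u\in\cT_p .
\end{equation}

\subsection{Problem Formulation}

\begin{problem}\label{P:main}
Given $L$ and the outputs \eqref{E:model}, find $p$ when $X$ is unknown and $S$ is only known to be symmetric.
\end{problem}

A real bank $q\in\cP_L^M$ is \emph{consistent} if $Y_m=q_m(\hat S)\hat X$ for all $m$, for some real symmetric $\hat S$ and real $\hat X$. We call $p$ \emph{identifiable} if every consistent bank is a M\"obius transform of $p$. No genericity is imposed on $q$, $\hat S$ or $\hat X$. Throughout Section~\ref{S:multi}, the true shift is any fixed symmetric matrix such that
\begin{equation}\label{E:assume}
S\text{ has at least }(2L-1)T\text{ distinct eigenvalues.}
\end{equation}

The shift cannot be recovered in this setting. Adding to $S$ any symmetric matrix that annihilates the $LT$ columns of $[X,SX,\dots,S^{L-1}X]$ leaves the outputs unchanged.

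\section{Graph-Free Estimation of Multiple Network Processes}\label{S:multi}

\subsection{Identifiability}

For $f\in\cP_{2L-1}$, let $\mu(f)=X^\top f(S)X/N$. This is a symmetric $T\times T$ matrix. Its entries on and above the diagonal are
\[
K=\tbinom{T+1}{2}
\]
linear functionals $\nu=(\nu_1,\dots,\nu_K)$ on $\cP_{2L-1}$, which we call the moments. Real moments are \emph{positive} if the block matrix $[\mu(z^{a+b})]_{0\le a,b<L}$ is positive definite. The symmetry of $S$ gives $Y_m^\top Y_n/N=\mu(p_mp_n)$. Knowing the Gram matrix of the outputs therefore amounts to knowing
\begin{equation}\label{E:gamma}
\Gamma(p,\nu)=\big(\nu_1(pp^\top),\dots,\nu_K(pp^\top)\big).
\end{equation}
The group $\cM$ acts on moments by $(\gamma\nu_j)(\gamma f\cdot\gamma h)=\nu_j(fh)$, and $\Gamma$ is constant on the orbits of pairs $(p,\nu)$.

\begin{proposition}\label{P:reduce}
i) For almost all $X$, the moments are positive. Any generic property of $(p,\nu)$ holds for almost all $(p,X)$.\\
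ii) If $q$ is consistent, then $\Gamma(q,\hat\nu)=\Gamma(p,\nu)$ for some real $\hat\nu$.\\
iii) If $q$ is real, $\hat\nu$ is positive and $\Gamma(q,\hat\nu)=\Gamma(p,\nu)$, then $q$ is consistent.
\end{proposition}

\begin{IEEEproof}
Let $\tilde x_i^\top$ be the rows of $X$ in an orthonormal eigenbasis of $S$, so that $N\mu(f)=\sum_if(\lambda_i)\tilde x_i\tilde x_i^\top$. By \eqref{E:assume}, there are $T$ disjoint groups of $2L-1$ indices with distinct eigenvalues. Set $\tilde x_i=e_t$ on the $t$th group and $\tilde x_i=0$ elsewhere. These inputs have positive moments. Moreover, the differential of $X\mapsto\nu$ is onto at this point, because $2L-1$ evaluations span the dual of $\cP_{2L-1}$ and the matrices $e_tw^\top+we_t^\top$ span the symmetric matrices. Since $X\mapsto\nu$ is polynomial and the block matrix is always positive semidefinite, i) follows. For ii), take the moments of $(\hat S,\hat X)$.

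For iii), let $\hat\mu$ be the matrix form of $\hat\nu$ and set $\hat\mu(z^{2L-1})=0$. Give $\cP_L\otimes\R^T$ the inner product $\langle f\otimes a,h\otimes b\rangle=Na^\top\hat\mu(fh)b$. Define a self-adjoint operator by $\langle\hat S(f\otimes a),h\otimes b\rangle=Na^\top\hat\mu(zfh)b$. Then $\hat S(f\otimes a)=zf\otimes a$ whenever $\deg f<L-1$. The inputs $1\otimes e_t$ thus produce the outputs $q_m\otimes e_t$, which have the observed Gram matrix. As $LT\le N$, we can embed this space isometrically in $\R^N$ and extend $\hat S$ by zero. Two families with the same Gram matrix differ by an orthogonal map. Applying that map to the inputs and conjugating $\hat S$ by it reproduces \eqref{E:model}.
\end{IEEEproof}

Problem~\ref{P:main} is now a question about the fibers of $\Gamma$, in which the graph no longer appears. A perturbation $(u,\dot\nu)$ of $(p,\nu)$ lies in the kernel of $d\Gamma$ if $\nu_j(up^\top+pu^\top)+\dot\nu_j(pp^\top)=0$ for all $j$. The matrices $\dot\nu_j(pp^\top)$ fill the annihilator of $\cQ_p$. Hence $u$ extends to a kernel vector exactly when
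\begin{equation}\label{E:lin}
\nu_j(u^\top Qp)=0\quad\text{for all }Q\in\cQ_p,\ j\le K.
\end{equation}
Every $u\in\cT_p$ solves \eqref{E:lin}.

To state the sufficient condition, let $r(m)$ be the largest $r\in\{0,\dots,m-2\}$ with $c(m-r,L-r)\ge0$, or zero if there is none. Define
\begin{equation}\label{E:n}
n(m)=\max\Bigg\{K\Big\lceil\frac{r(m)}2\Big\rceil,\ \sum_{i=1}^{r(m)}\Big\lfloor\frac{K(m-1-i)}{m-2}\Big\rfloor\Bigg\}.
\end{equation}
We will use the identity
\begin{equation}\label{E:step}
c(m-i+1,L-i+1)-c(m-i,L-i)=m-1-i .
\end{equation}

\begin{theorem}\label{T:suff}
Let $L\ge17$ and $T\ge2$. The filters are identifiable for almost all $(p,X)$ if\\
i) $M=L$, or\\
ii) $(m-2)\,n(m)\ge mL-4$ for $m=M-1$.
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{A:local}--\ref{A:global}.
\end{IEEEproof}

In what follows, $c$ stands for $c(M,L)$.

\begin{theorem}\label{T:nec}
The filters are unidentifiable for almost all $(p,X)$ if
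\[
\min\{K,2L-1\}\cdot c<ML-4 .
\]
\end{theorem}

\begin{IEEEproof}
The $\nu_j$ span a space of dimension at most $\min\{K,2L-1\}$. By Fact~\ref{F:rank}, the system \eqref{E:lin} then has rank less than $ML-4$, so it has a real solution $u\notin\cT_p$. Near a generic point $\Gamma$ has constant rank. Its real fiber therefore contains a smooth curve $(q_s,\hat\nu_s)$ through $(p,\nu)$ along which $q_s$ has initial velocity $u$. For small $s$ the moments remain positive, and $q_s$ is consistent by Proposition~\ref{P:reduce}. The orbit $\cM p$ is a smooth, locally closed variety to which $u$ is not tangent. Hence $q_s\notin\cM p$ for small $s\neq0$.
\end{IEEEproof}

The next theorem shows that the two conditions nearly meet.

\begin{theorem}\label{T:threshold}
The following hold for almost all $(p,X)$.\\
i) For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that the filters are identifiable if $M\ge2\sqrt L+C$ and $Kc\ge(1+\varepsilon)ML$.\\
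ii) They are identifiable if $L\ge17$, $M\ge2\sqrt L+2$ and $T\ge2\sqrt L$.\\
iii) They are unidentifiable if $Kc<ML-4$, if $T=1$, or if $M\le2\sqrt{L-1}$.
\end{theorem}

\begin{IEEEproof}
Write $m=M-1$, $r=r(m)$ and $n=n(m)$. Since $M\le L$, we have $c\le M^2/2\le ML/2$.

For i), the hypotheses force $T\ge2$ and $L\ge C$. It suffices to show that $(m-2)n\ge ML$ when $C$ is large. We have $c\ge(M^2-4L)/2\ge CM/2$ and $c(m,L)=c-M\ge0$. The maximality of $r$ and \eqref{E:step} give $c(m-r,L-r)<M$. Summing \eqref{E:step} and using the second term of \eqref{E:n},
\[
(m-2)n\ge K(c-2M)-M^2\ge(1-4/C)Kc-M^2 .
\]
If $M\le\varepsilon L/2$, this is at least $ML$ for large $C$. If $M>\varepsilon L/2$, we use $r\ge m-\lceil2\sqrt L\rceil$ and the first term of \eqref{E:n} to get
\[
(m-2)n\ge Kc\,\frac{(M-3)(M-2\sqrt L-2)}{M^2}.
\]
In this range the fraction tends to one uniformly as $L\to\infty$, which proves i).

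In ii), $c(M-2,L-1)\ge0$, so $r\ge1$. Then $n\ge K\ge2L\ge(mL-4)/(m-2)$.

Part iii) follows from Theorem~\ref{T:nec}. If $T=1$, then $Kc\le ML/2<ML-4$. If $M^2\le4L-4$, then $c\le M/2-1$ and $(2L-1)c<ML-4$.
\end{IEEEproof}

For fixed $T\ge2$ and $L\to\infty$, the number of filters needed is thus
\[
M=(1+o(1))\,\frac{4L}{T(T+1)} .
\]
With two inputs this is about $2L/3$. More inputs lower the requirement until it stops near $2\sqrt L$, for as long as \eqref{E:assume} holds. The bounds can also coincide at moderate sizes. For $L=100$ and $M=30$ we have $c=266$, and Theorem~\ref{T:nec} excludes $T\le4$. For $T=5$ we get $r(29)=10$ and $n(29)=121$, while Theorem~\ref{T:suff} asks for $108$. Exactly five inputs are needed, on every graph with at least $995$ distinct frequencies.

Slightly unequal orders reduce the ambiguity. Suppose that $p_1$ and $p_2$ are known to have order $L-1$. The proof of Theorem~\ref{T:suff} shows that the generic fiber of $\Gamma$ is one orbit, and this property is invariant under invertible mixing of the filters. A generic bank can be mixed into one with these orders, so the theorem also holds for almost all such banks. The only common zero of $p_1$ and $p_2$, viewed as forms of degree $L-1$, is at infinity. Hence $\phi$ must be affine. What remains is a scaling and the substitution $S\mapsto aS+bI$, which even knowledge of the edge set would not resolve.

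Symmetry, on the other hand, is essential. Suppose the $MT$ outputs are linearly independent, and let $q$ be any bank with independent entries. Extend $q_m\otimes e_t\mapsto Y_me_t$ to an injection of $\cP_L\otimes\R^T$ into $\R^N$. Any matrix that acts as multiplication by $z$ on the image of $\cP_{L-1}\otimes\R^T$ then explains the data with the filters $q$.

\subsection{Recovery and Robustness}

With somewhat more filters, linear algebra is enough. The idea is to find enough points of the response curve to act as the frequencies of an artificial graph, and then to apply the cross relations of \cite{zhu}.

\begin{theorem}\label{T:alg}
Let $M\ge\sqrt{8L}+2$ and $T\ge2\sqrt L$. For almost all $(p,X)$, a possibly complex M\"obius transform of $p$ can be computed from the exact Gram matrix. This takes polynomially many arithmetic operations in $L$ and four eigendecompositions of size $L-1$.
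\end{theorem}

\begin{IEEEproof}
Since $K\ge2L-1$, the first $2L-1$ matrices in \eqref{E:gamma} form a basis of $\cW=\{\omega(pp^\top):\omega\in\cP_{2L-1}^*\}$. By Fact~\ref{F:rank}, $\cW$ is isomorphic to $\cP_{2L-1}^*$. Solve a linear system to find the space $\cW_3$ of symmetric three-way tensors all of whose slices lie in $\cW$. Appendix~\ref{A:cubic} shows that
\begin{equation}\label{E:cubic}
\cW_3=\{\omega(p^{\otimes3}):\omega\in\cP_{3L-2}^*\}.
\end{equation}

The $m$th slice of $\omega(p^{\otimes3})$ vanishes exactly when $\omega$ annihilates $p_m\cP_{2L-1}$. Such tensors form the span of the $p(t)^{\otimes3}$ over the $L-1$ roots $t$ of $p_m$. Take two other indices $a$ and $b$. Extracting slice $a$ and extracting slice $b$ are isomorphisms from this span onto the span of the $p(t)p(t)^\top$. Their quotient has distinct eigenvalues $p_a(t)/p_b(t)$ and eigenvectors $p(t)^{\otimes3}$. Doing this for $m=1,\dots,4$ gives the directions of $p(t)$ at $4L-4$ distinct, still unknown, points $t$.

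Select $2L-3$ of these points, and let $\pi$ be the monic polynomial with these roots. The quotient of $\cW$ by the corresponding matrices $p(t)p(t)^\top$ is dual to $\pi\cP_2$. In a suitable basis, the image in it of any other $p(t)p(t)^\top$ is $\pi(t)(1,t)$. Ratios of coordinates in a generic basis therefore give the other $2L-1$ points, up to one common M\"obius map.

We now know $2L-1$ points $t_i$ and the directions of $\tilde p(t_i)$, for some $\tilde p\in\cM p$. Solve the linear equations stating that $q(t_i)$ is parallel to $\tilde p(t_i)$. As in \cite[Thm.~1]{zhu}, each $q_a\tilde p_b-q_b\tilde p_a$ has more roots than its degree and so vanishes. The entries of $\tilde p$ have no common zero on $\mathbb P^1$, so $q$ is a scalar multiple of $\tilde p$.
\end{IEEEproof}

Now let each output entry carry independent centered Gaussian noise of known variance $\sigma^2$. Form the Gram matrix of the noisy outputs, divide it by $N$, and subtract $\sigma^2I$. Let $\hat\Gamma$ list its entries as in \eqref{E:gamma}. A natural estimator solves
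\begin{equation}\label{E:ls}
\min_{q,\hat\nu\ \mathrm{real}}\ \|\Gamma(q,\hat\nu)-\hat\Gamma\|_2 .
\end{equation}
This problem is not convex, but its size does not depend on $N$. Let $P$ be the largest mean square of a noiseless output.

\begin{theorem}\label{T:noise}
Under the conditions of Theorem~\ref{T:suff}, for almost all $(p,X)$ there are $C_0,\delta_0>0$, depending only on $(p,\nu)$, with the following property. Let $0<\eta<1$ and suppose that
\[
\delta:=MT\sqrt{\frac{4\sigma^2P+2\sigma^4}{\eta N}}\le\delta_0 .
\]
With probability at least $1-\eta$, the pair $(p,\nu)$ has cost at most $\delta$ in \eqref{E:ls}, and every pair of cost at most $\delta$ satisfies $\|\gamma q-p\|_2\le C_0\delta$ for some $\gamma\in\cM$.
\end{theorem}

\begin{IEEEproof}
Each entry of $\hat\Gamma$ is unbiased and has variance at most $(4\sigma^2P+2\sigma^4)/N$. There are at most $(MT)^2$ entries, so Markov's inequality gives the first claim.

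Let $\mathcal V$ be the Zariski closure of the image of $\Gamma$. By Appendix~\ref{A:global}, $\mathcal V$ has a dense Zariski-open set of smooth points over which each fiber is one orbit. Generically, $\Gamma(p,\nu)$ lies in this set and $d\Gamma$ has rank $\dim\mathcal V$. Near $\Gamma(p,\nu)$, the real points of $\mathcal V$ then form a manifold onto which $\Gamma$ is a submersion. So $\Gamma$ has a Lipschitz local right inverse through $(p,\nu)$. A pair of cost at most $\delta$ has its image within $2\delta$ of $\Gamma(p,\nu)$. If $\delta_0$ is small, the right inverse gives a point in the same fiber, hence in the same orbit, within $C_0\delta$ of $(p,\nu)$.
\end{IEEEproof}

For fixed filters, moments and noise level, the error is thus $O(N^{-1/2})$ in probability. A larger network helps, even though the number of experiments stays fixed.

\section{Graph-Free Estimation of a Single Network Process}\label{S:single}

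One input cannot identify unrelated filters. It can identify the nested filters of \cite[Sec.~IV]{zhu}, which describe one process observed at known times $0=L_0<L_1<\dots<L_M=L$:
\[
y_m=\sum_{l<L_m}h_lS^lx,\qquad m=1,\dots,M.
\]
Rescaling $x$ and $S$ replaces $h_l$ by $\alpha\beta^lh_l$. We call $h$ identifiable if this is the only ambiguity among explanations with a symmetric shift. Let $\ell_m=L_m-L_{m-1}$.

\begin{theorem}\label{T:single}
i) Suppose that the first $3\ell-1$ snapshots are consecutive, that is, $L_m=m$ for $m\le3\ell-1$, and that $\ell_m\le\ell$ for all $m$. Let $S$ be symmetric with at least $2\ell$ distinct eigenvalues, and let all $h_l$ be nonzero. For almost all $x$, the process is identifiable, and it can be computed by solving fewer than $M$ linear systems of size at most $\ell$.\\
ii) For any sampling times with $\binom{M+1}{2}<L-2$, any symmetric $S$ and any $x$, almost all $h$ are unidentifiable.
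\end{theorem}

\begin{IEEEproof}
Normalize $h_0=h_1=1$. With $y_0=0$, the increments are $w_m=y_m-y_{m-1}=S^{L_{m-1}}d_m(S)x$, where $d_m(z)=\sum_{b<\ell_m}h_{L_{m-1}+b}z^b$. For $a\le3\ell-2$ we have $w_{a+1}=h_aS^ax$, which is nonzero for almost all $x$. By symmetry,
\[
\frac{h_{a-1}h_{a+1}}{h_a^2}=\frac{w_a^\top w_{a+2}}{\|w_{a+1}\|_2^2},\qquad1\le a\le3\ell-3 .
\]
This determines $h_a$ and $S^ax$ for $a\le3\ell-2$, and hence the numbers $\kappa_m(a)=w_m^\top S^ax$ for these $a$ and all $m$.

Adjacent increments obey the cross relation $S^{\ell_m}d_{m+1}(S)w_m=d_m(S)w_{m+1}$. Its inner products with $S^ax$, for $0\le a<\ell_{m+1}$, read
\begin{multline*}
\sum_{b<\ell_{m+1}}\kappa_m(a+b+\ell_m)\,h_{L_m+b}\\
=\sum_{b<\ell_m}\kappa_{m+1}(a+b)\,h_{L_{m-1}+b}.
\end{multline*}
All arguments of $\kappa$ are at most $3\ell-2$. Once $d_m$ is known, this is a square linear system for $d_{m+1}$, with matrix entries $\sum_i\tilde x_i^2\lambda_i^{L_m}d_m(\lambda_i)\lambda_i^{a+b}$. At least $\ell$ distinct eigenvalues are neither zero nor roots of $d_m$. If $\tilde x$ is supported on exactly $\ell_{m+1}$ of them, the matrix is nonsingular by its Vandermonde factorization. It is therefore nonsingular for almost all $x$. All the nonvanishing conditions used here depend only on the data. The same computation thus applies to any other explanation and returns the same normalized coefficients. This proves i).

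For ii), fix $S$ and $x$. The map from $h$ to the Gram matrix of the snapshots has rank less than $L-2$. Near almost every $h$, its fiber has dimension greater than two, so it contains a vector that is not a rescaling of $h$. The snapshots of that vector differ from the observed ones by an orthogonal map, which can be absorbed into $S$ and $x$.
\end{IEEEproof}

Taking all later gaps equal to $\ell$, except possibly the last, gives $M\le3\ell+L/\ell-3$. For $L\ge5$ and $\ell=\lceil\sqrt{L/3}\rceil$, this is less than $\sqrt{12L}$. By ii), no schedule can use fewer than about $\sqrt{2L}$ snapshots.

\section{Conclusions}\label{S:concl}

Blind identification of several generic graph filters does not require the graph. On an undirected network with enough distinct frequencies, symmetry determines the filters up to a M\"obius transformation, from a number of inputs that does not grow with the network.

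Several questions remain open. The threshold is asymptotically sharp, but we have not found it for every $(M,L,T)$. We have no polynomial-time algorithm near the threshold, and the constants in Theorem~\ref{T:noise} have not been estimated or tested numerically. The filter orders are assumed known, and Theorem~\ref{T:single} does not cover uniformly spaced snapshots with gaps larger than one. Finally, the impossibility results allow every symmetric shift as an explanation, so priors such as sparsity may overcome them.

\appendices

\section{Local Identifiability}\label{A:local}

\begin{proposition}\label{P:local}
Let $4\le m\le L$, $K\ge2$ and $(m-2)n(m)\ge mL-4$. For generic $p\in\cP_L^m$ and generic $\nu$, every solution of \eqref{E:lin} lies in $\cT_p$.
\end{proposition}

We degenerate the moments until \eqref{E:lin} forces zeros of $\bar u$, and then apply \eqref{E:zeros}. Fix a generic $p$ and write $r=r(m)$. The vectors $p(t)$ span $\C^m$, so a generic one avoids any given proper subspace. Consequently, the images in a given $\cN_z$ of up to $m-2$ generic vectors $p(t)$ are independent, and their span meets any given subspace in the least possible dimension.

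\begin{lemma}\label{L:quadric}
Let $t_1,\dots,t_i$ be generic, with $1\le i\le r$. Let $\xi$ be orthogonal to $p(t_1),\dots,p(t_i)$ and $p'(t_i)$. Then some $Q\in\cQ_p$ satisfies $Qp(t_i)=\xi$ and $Qp(t_l)=0$ for $l<i$.
\end{lemma}

\begin{IEEEproof}
Choose $\zeta$ with $\zeta^\top p(t_i)=1$ and $\zeta^\top p(t_l)=0$ for $l<i$. The matrix $Q_0=\xi\zeta^\top+\zeta\xi^\top$ takes the required values. Moreover, $p^\top Q_0p$ is divisible by $\pi^2$, where $\pi=\prod_{l\le i}(z-t_l)$.

The combinations of the filters that vanish at $t_1,\dots,t_i$ form a space $\pi V$, where $V\subseteq\cP_{L-i}$ has dimension $m-i$. Every such $V$ occurs, namely for filters spanning $\pi V\oplus\cP_i$, so $V$ is generic. By \eqref{E:step}, $c(m-i,L-i)\ge0$, and Fact~\ref{F:rank} shows that products of elements of $V$ span $\cP_{2(L-i)-1}$. Hence $p^\top Q_0p=p^\top Q_1p$ for some symmetric $Q_1$ that annihilates $p(t_1),\dots,p(t_i)$. Take $Q=Q_0-Q_1$.
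\end{IEEEproof}

A \emph{chain} is an ordered list $t_1,t_2,\dots$ of at most $r$ generic points. We say that $u$ \emph{obeys level $i$} of the chain if $\bar u(t_i)$ lies in the span of the images of $p(t_1),\dots,p(t_{i-1})$ in $\cN_{t_i}$. It obeys the chain if it obeys every level. Attach to the chain the functional $\nu^\epsilon(f)=\sum_l\epsilon^lf(t_l)$. For the matrix $Q$ of Lemma~\ref{L:quadric},
\[
\nu^\epsilon(u^\top Qp)=\epsilon^i\,\xi^\top u(t_i)+O(\epsilon^{i+1}\|u\|).
\]
This proves the following limit principle.

\smallskip
\noindent(LP) \emph{If $u_\epsilon\to u$ along a sequence $\epsilon\to0$, and $\nu^\epsilon(u_\epsilon^\top Qp)=o(\epsilon^i)$ for all $Q\in\cQ_p$, then $u$ obeys the first $i$ levels of the chain.}
\smallskip

The two terms of \eqref{E:n} come from two ways of arranging $K$ chains.

\begin{lemma}\label{L:cyclic}
Let $A_1,\dots,A_K$ be disjoint lists of generic points, indexed modulo $K\ge2$, with sizes $s_j\ge1$ and $s_j+s_{j+1}-1\le r$. Let chain $j$ consist of $A_j$ followed by $A_{j+1}$ in reverse order, with the first point of $A_{j+1}$ omitted. If $u$ obeys all the chains, then $\bar u$ vanishes at all $\sum_js_j$ points.
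\end{lemma}

\begin{IEEEproof}
The first point of $A_j$ is at level one of chain $j$, so $\bar u$ vanishes there. Any other $t\in A_j$ lies on chains $j$ and $j-1$. Its two sets of predecessors are disjoint and contain $s_{j-1}+s_j-1\le m-2$ points in total. Their spans in $\cN_t$ therefore meet only in zero.
\end{IEEEproof}

\begin{lemma}\label{L:collide}
Suppose that for $K$ generic chains of length $r$, some nonzero section $\bar u$ obeys them all. Then some nonzero section has at least $\sum_{i=1}^r\lfloor K(m-1-i)/(m-2)\rfloor$ zeros, counted with multiplicity.
\end{lemma}

\begin{IEEEproof}
Write $\rho=m-2$ and trivialize $\cN$ near a point $\tau$. For an integer $a\ge0$ and a nonzero subspace $R\subseteq\cN_\tau$, say that $\bar u$ has \emph{type $(a,R)$} at $\tau$ if $\bar u=(z-\tau)^a\psi$ with $\psi$ holomorphic and $\psi(\tau)\in R$. The \emph{weight} of the type is $a\rho+\operatorname{codim}R$. A type of weight $w$ has $a=\lfloor w/\rho\rfloor$.

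Let $U(t)\subseteq\cN_t$ be a holomorphic family of subspaces such that $U(\tau)\cap R$ has the least possible dimension. Consider unit-norm sections $\bar u_t=(z-\tau)^a\psi_t$ of type $(a,R)$ with $\bar u_t(t)\in U(t)$. Let $(z-\tau)^a\psi$ be a limit of these sections as $t\to\tau$. Then $\psi(\tau)\in R\cap U(\tau)$. If this intersection is nonzero, the limit has type $(a,R\cap U(\tau))$. Otherwise $\psi(\tau)=0$, and
\[
\frac{\psi_t(t)-\psi_t(\tau)}{t-\tau}\in R\oplus U(t)
\]
shows that the limit has type $(a+1,R\oplus U(\tau))$. In both cases the weight increases by $\operatorname{codim}U$.

Fix distinct points $\tau_1,\dots,\tau_r$, and let $t_{j,i}$ be the $i$th point of chain $j$. Process the levels in the order $i=r,\dots,1$. At level $i$, start from the vacuous type $(0,\cN_{\tau_i})$ and let $t_{j,i}\to\tau_i$ for $j=1,\dots,K$ in turn. We maintain the following statement: for generic positions of the points not yet moved, some nonzero section obeys the levels at those points and satisfies the conditions accumulated at the $\tau$'s.

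At step $(i,j)$, the moving point is not a predecessor of any remaining point, so no other condition depends on it. The current $R$ depends only on the lower-level points of chains $1,\dots,j-1$. The space $U$ is spanned by the images of $i-1$ generic points of chain $j$. It therefore has codimension $m-1-i$ and is in the required position with respect to $R$, and the limit argument applies. After $K$ steps, the weight at $\tau_i$ is $K(m-1-i)$. We keep only the resulting order of vanishing, which does not depend on the remaining points, and pass to the next level. Adding these orders proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{P:local}]
There are $K$ chains obeyed only by the elements of $\cT_p$. This follows from \eqref{E:zeros} and Lemma~\ref{L:cyclic} with $s_j=\lceil r/2\rceil$ if the first term of \eqref{E:n} is the larger, and from \eqref{E:zeros} and Lemma~\ref{L:collide} otherwise. Use the functionals $\nu_j^\epsilon$ of these chains. Suppose that, for arbitrarily small $\epsilon>0$, \eqref{E:lin} has a unit-norm solution in a fixed complement of $\cT_p$. By (LP), a limit of these solutions obeys all the chains, which is a contradiction. Thus \eqref{E:lin} has rank $ML-4$, with $M$ replaced by $m$, for some $\nu$, and hence for generic $\nu$.
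\end{IEEEproof}

\section{Three Hankel Matrices Determine Their Basis}\label{A:hankel}

Let $v=(1,z,\dots,z^{L-1})^\top$. The space $\cH$ of $L\times L$ Hankel matrices consists of the matrices $\omega(vv^\top)$ with $\omega\in\cP_{2L-1}^*$. It is the annihilator of $\cQ_v$. Here we identify $\cM$ with the group of matrices $g$ such that $gv$ is a M\"obius transform of $v$.

\begin{proposition}\label{P:hankel}
Let $L\ge17$ and let $H=(H_1,H_2,H_3)\in\cH^3$ be generic. If $g\in GL_L(\C)$ and every $gH_jg^\top$ is Hankel, then $g\in\cM$.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: a linear system.} Write $H_j=\nu_j(vv^\top)$. Consider the equations
\begin{equation}\label{E:triple}
\nu_j(u_a^\top Qv)=\delta_{ja}\,\beta(Q),\qquad Q\in\cQ_v,\ \ 1\le j,a\le3,
\end{equation}
in the unknowns $u_1,u_2,u_3\in\cP_L^L$ and $\beta\in\cQ_v^*$. We claim that, for generic $H$, they force $u_a\in\cT_v$ for all $a$, and hence $\beta=0$. It suffices to find one such $H$.

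Every basis of $\cP_L$ is a linear image of $v$, so Appendix~\ref{A:local} applies to $p=v$, with $m=L$ and $r=L-2$. Lemma~\ref{L:cyclic} with sizes $(3,L-4,3)$ gives chains of lengths $L-2$, $L-2$ and $5$ that force $L+2$ zeros. By \eqref{E:zeros}, only elements of $\cT_v$ obey them. Obeying level $i$ means that $u(t_i)\wedge v'(t_i)\wedge v(t_1)\wedge\dots\wedge v(t_i)=0$, which is linear in $u$ and polynomial in the points. So the same conclusion holds for generic chains of these lengths. Fix three generic chains of length $L-2$. Any two of them, together with the first five levels of the third, are then obeyed only by elements of $\cT_v$.

Let $\cQ^j\subseteq\cQ_v$ consist of the matrices that annihilate $v(t)$ at the first five points of chain $j$. We show that
\begin{equation}\label{E:span}
\cQ^1+\cQ^2+\cQ^3=\cQ_v .
\end{equation}
A symmetric polynomial in $(s,t)$ that vanishes for $s=t$ is divisible by $(s-t)^2$. With $f=(1,\dots,z^{L-3})^\top$, the identity $v(s)^\top Qv(t)=(s-t)^2f(s)^\top Bf(t)$ therefore identifies $\cQ_v$ with all symmetric matrices $B$ of size $L-2$. Under it, $Qv(t)=0$ is equivalent to $Bf(t)=0$. The fifteen vectors $f(t)$ in question are independent, because $L-2\ge15$. Extend them to a basis, with dual basis $\{\zeta_a\}$. Each matrix $\zeta_a\zeta_b^\top+\zeta_b\zeta_a^\top$ annihilates at least one of the three groups of five, which proves \eqref{E:span}.

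Take the functionals $\nu_j^\epsilon$ of the three chains. Suppose that \eqref{E:triple} has nontrivial solutions for arbitrarily small $\epsilon>0$. Choose the $u_a$ in a fixed complement of $\cT_v$, with total norm one. For $Q\in\cQ^j$, the equation with $a=j$ gives $\beta(Q)=O(\epsilon^6)$. By \eqref{E:span}, $\beta=O(\epsilon^6)$. By (LP), any limit of $u_a$ obeys the first five levels of chain $a$ and all levels of the other two chains. All three limits then vanish, which contradicts the normalization. This proves the claim.

Put $u_a=Z_av$. The claim gives a dense Zariski-open set $\mathcal U\subseteq\cH^3$ on which the following hold.

\smallskip
\noindent a) If $ZH_j+H_jZ^\top\in\cH$ for all $j$, then $Z$ lies in the four-dimensional Lie algebra of $\cM$.

\noindent b) If $W$ is symmetric and there are $Z_1,Z_2,Z_3$ with $Z_aH_j+H_jZ_a^\top+\delta_{ja}W\in\cH$ for all $j$ and $a$, then $W\in\cH$.
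\smallskip

\emph{Step 2: a second basis can be taken generic.} The triples that admit some $g\notin\cM$ form a constructible set. Suppose it is dense. By generic smoothness, there is a holomorphic choice $g(H)\notin\cM$ on a Euclidean open subset of $\mathcal U$. Consider the map
\[
\Psi(\gamma,H)=\big(\gamma g(H)H_jg(H)^\top\gamma^\top\big)_{j\le3}\in\cH^3,\qquad\gamma\in\cM .
\]
Let $(\dot\gamma,\dot H)$ lie in the kernel of $d\Psi$ at $(I,H)$, and set $Z=g^{-1}(\dot\gamma g+\dot g)$. Then $ZH_j+H_jZ^\top+\dot H_j=0$. So $Z$ determines $\dot H$, then $\dot g$, and then $\dot\gamma$. By a), the kernel has dimension at most four, and $\Psi$ is a submersion at $(I,H)$. Its image therefore meets $\mathcal U$. After multiplying $g(\cdot)$ by a fixed element of $\cM$, we may assume that $\hat H=(gH_jg^\top)_j$ lies in $\mathcal U$ at some point $H$.

\emph{Step 3: comparing tangent spaces.} Let $W\in\cH$. At that point, differentiate the relations $gH_jg^\top\in\cH$ in the direction $\dot H_j=\delta_{ja}W$. With $Z_a=\dot gg^{-1}$, this gives
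\[
Z_a\hat H_j+\hat H_jZ_a^\top+\delta_{ja}\,gWg^\top\in\cH .
\]
By b) applied to $\hat H$, we get $g\cH g^\top\subseteq\cH$. The Hankel matrices of rank one are the multiples of $v(t)v(t)^\top$ for $t\in\mathbb P^1$. Hence $g$ maps the curve traced by $v$ to itself and induces an automorphism of $\mathbb P^1$. After composition with an element of $\cM$, it fixes each point of the curve and is therefore scalar. Thus $g\in\cM$, a contradiction.
\end{IEEEproof}

\section{Proof of Theorem~\ref{T:suff}}\label{A:global}

We prove that the complex fiber of $\Gamma$ through a generic $(p,\nu)$ is a single $\cM$-orbit. The theorem then follows from Proposition~\ref{P:reduce}. The transformation relating $p$ to a real bank is itself real when $p$ is, because $\gamma p=\bar\gamma p$ and an embedding $p$ has trivial stabilizer.

Let $(q,\hat\nu)$ lie in the fiber. It suffices to find an invertible linear map $A$ of $\cP_L$ such that
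\begin{equation}\label{E:A}
q=Ap,\qquad\hat\nu_j(Af\cdot Ah)=\nu_j(fh)
\end{equation}
for all $j$ and all $f,h\in\cP_L$. Indeed, write $A^{-1}v=gv$. Then $g\,\nu_j(vv^\top)g^\top=\hat\nu_j(vv^\top)$ is Hankel for all $j$. Since $K\ge3$, Proposition~\ref{P:hankel} gives $A\in\cM$.

If $M=L$, the matrix $\nu_1(pp^\top)$ is nonsingular, so $p$ and $q$ are both bases of $\cP_L$. The map defined by $Ap=q$ satisfies \eqref{E:A}.

Now assume condition ii). It implies $r(M-1)\ge1$, so $c(M-1,L)\ge0$ and $M-1\ge4$. Let $p_\circ$ consist of the first $M-1$ filters, and fix a generic $(p_\circ,\nu)$. By Proposition~\ref{P:local} and Fact~\ref{F:rank}, the kernel of $d\Gamma$ for this smaller bank has dimension four. Its generic fiber thus has dimension four. At every point $(q_\circ,\hat\nu)$ of that fiber the filters are independent, since $\nu_1(p_\circ p_\circ^\top)$ is nonsingular. The stabilizer of such a point preserves the nonconstant function $q_1/q_2$ and the polynomial $q_1$, so it is finite. All orbits in the fiber are therefore four-dimensional, and there are finitely many of them. Choose a representative of each.

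Suppose that, for a Zariski-dense set of last filters $f$, the fiber through $((p_\circ,f),\nu)$ contains a second orbit. Then one representative $(q_\circ,\hat\nu)$ extends to a point $((q_\circ,\hat f),\hat\nu)$ of such an orbit for a dense set of $f$. Define linear maps on $\cP_L$ by
\[
\Lambda h=(\nu_j(p_\circ h))_{j\le K},\qquad\hat\Lambda h=(\hat\nu_j(q_\circ h))_{j\le K}.
\]
The map $\Lambda$ is injective. Indeed, if $\Lambda h=0$, then $u=he$ solves \eqref{E:lin} for the bank $p_\circ$ and every $e\in\C^{M-1}$. So $h(z)e\in\mathrm{span}\{p_\circ(z),p_\circ'(z)\}$ for all $e$ and $z$, which forces $h=0$.

Equality of the Gram matrices gives $\Lambda f=\hat\Lambda\hat f$ and $\nu_j(f^2)=\hat\nu_j(\hat f^2)$ for a dense set of $f$. The image of $\hat\Lambda$ thus contains the $L$-dimensional image of $\Lambda$. Hence $\hat\Lambda$ is injective with the same image, and $A=\hat\Lambda^{-1}\Lambda$ is invertible. We have $\hat f=Af$. Also $q_\circ=Ap_\circ$, because $\Lambda p_m=\hat\Lambda q_m$ for $m<M$. The identity $\nu_j(f^2)=\hat\nu_j((Af)^2)$ extends from the dense set to all $f$, and polarization gives \eqref{E:A}. The supposed second orbit is therefore the first, a contradiction.

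The set of $(p,\nu)$ whose fiber contains a second orbit is constructible. Its slice over a generic $(p_\circ,\nu)$ is not dense, so the set lies in a proper algebraic subset. \hfill$\blacksquare$

\section{Proof of \eqref{E:cubic}}\label{A:cubic}

The right side of \eqref{E:cubic} is always contained in the left. Among banks with $\dim\cW=2L-1$, the dimension of the left side is upper semicontinuous and that of the right side is lower semicontinuous. It therefore suffices to exhibit one such bank for which equality holds.

Let $d=L-1$ and $s=\lceil\sqrt{d/2}\rceil$. The bounds on $M$ imply $d\ge2s$. Call an integer \emph{small} if it lies in $[0,s]$ and \emph{large} if it lies in $[d-s,d]$. Let $E$ consist of these integers and the multiples of $s$ in $[0,d]$. Then $|E|\le2s+d/s\le\sqrt{8d}+2\le M$. Take the filters $z^a$ with $a\in E$, repeating some if necessary.

Every integer in $[0,2d]$ can be written as $b+x$, where $b$ is small or large and $x\in E$ is a multiple of $s$ or equals $d$. Hence $\dim\cW=2L-1$. Define a \emph{move} on a triple from $E$ to be the replacement of two entries by two entries of $E$ with the same sum. The entries of a tensor in $\cW_3$ are invariant under moves. We must show that they depend only on the sum of the triple, that is, that triples with equal sums are connected by moves.

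First, every triple can be moved to one containing $0$ or $d$. Two moves bring it to the form $(b,b',x)$, with $b,b'$ small or large and $x$ as above. We may assume $0<x<d$. If $b+b'$ lies in $[0,s]$, $[d-s,d+s]$ or $[2d-s,2d]$, one move on $(b,b')$ produces $0$ or $d$. Otherwise $b$ and $b'$ are both small or both large. In the first case, a move makes one of them $s$, and $(s,x)$ then moves to $(0,x+s)$ or $(x+s-d,d)$. In the second case, a move makes one of them $d-s$, and $(d-s,x)$ moves to $(d,x-s)$.

Two triples with equal sums that both contain $0$, or both contain $d$, are one move apart. It remains to connect a triple containing $d$, with sum at most $2d$, to one containing $0$. Move it to $(d,x,a)$, where $x$ is a multiple of $s$, $0\le a<s$ and $x+a\le d$. If $x$ is large, move $(x,a)$ to $(x+a,0)$. If not, move $(d,a)$ to $(d-s+a,s)$ and then $(s,x)$ to $(0,x+s)$. \hfill$\blacksquare$

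\end{document}
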